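\documentclass[a4paper, runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\MCC}{\textsc{MCCEnum}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cs}{\mathcal{F}}
\newcommand{\cl}{\phi}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\mis}{\mathsf{MIS}}
\newcommand{\Sol}{\mathsf{maxCC}(\Sigma, G_c)}
\newcommand{\card}[1]{\lvert #1 \rvert}

\begin{document}

\title{A short hardness proof for enumerating maximal consistent closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short hardness proof for maximal consistent closed sets}
\institute{}
\maketitle

\begin{abstract}
The problem \MCC{} asks for the maximal closed sets of an implicational base that
contain no edge of a given graph. Nourine and Vilmin proved that, unless $\Po = \NP$,
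it has no output-polynomial algorithm, even on lower bounded lattices.
We give a short proof by a direct reduction from satisfiability.
Our instances have a single edge and an acyclic base with premises of size at most two.
The base is a single chain of implications, simplifying a construction of Babin.
We also shorten the proof of the output-quasipolynomial bound of Nourine and Vilmin for
biatomic atomistic closure systems, and remove its independence hypothesis.

\keywords{Closure systems \and Implicational base \and Inconsistency relation \and
Enumeration complexity}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns closure systems, given by implications, in which some pairs of
elements are declared inconsistent. The task is to list the maximal closed sets that
contain no such pair. Nourine and Vilmin \cite{nourine2021} named it \MCC.

When all premises are singletons, the problem arises in $k$-submodular minimization and
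has a polynomial-delay algorithm \cite{hirai2018, kavvadias2000}. In general it is a
special case of lattice dualization, which is intractable \cite{babin2017, defrain2020}.
The main theorem of \cite{nourine2021} states that, unless $\Po = \NP$, this special
case has no output-polynomial algorithm either, even for lower bounded lattices.
Its proof has three stages. The first is the reduction of Kavvadias, Sideri and
Stavropoulos \cite{kavvadias2000} from positive one-in-three satisfiability to the
enumeration of co-atoms (a variant is presented in \cite{defrain2020}). The second turns
co-atoms into maximal consistent closed sets. The resulting base has cycles, and the
third stage obtains lower boundedness by examining the $D$-relation on each type of
element in turn.

Related problems have recently been studied for hypergraph Horn functions
\cite{zhu2026} and for maximal satisfiable Horn subformulas \cite{defrain2026}, the
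latter again with cyclic implications. The recent work closest to ours is that of Babin
\cite{babin2026}, who shows that listing meet-irreducible closed sets is intractable for
acyclic bases with premises of size at most three. For each of the $m$ clauses of a
3-CNF, he builds a chain of implications running through the $n$ variables, and all the
chains lead to one target element. Although he treats a different problem, his
Lemma~5.1 yields a second proof of the theorem of Nourine and Vilmin once the target is
made inconsistent.

Our contribution is a simpler reduction, with one chain that runs through the clauses
of an arbitrary CNF. It needs neither one-in-three satisfiability nor co-atoms, and
acyclicity replaces the case analysis of the $D$-relation. Compared with Babin's
construction, it has $m+2$ auxiliary elements instead of $m(n+1)+1$, and its premises
have size at most two. Its analysis follows no derivation along the chain: one only
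looks at the last element of the chain that a closed set contains.

Several ingredients come from earlier work. Hiding the satisfying assignments among a
few obvious maximal sets, and then running the enumeration with a clock, goes back to
Lawler, Lenstra and Rinnooy Kan \cite{lawler1980}. Having one obvious set per clause,
and one element implied by every conflict, comes from \cite{kavvadias2000}. Chains of
implications, and the closed sets obtained by cutting them, appear in \cite{babin2026}.
That acyclic closure systems are lower bounded is well known \cite{adaricheva2017}, and
we include the argument. The hardness proof thus quotes only the $\NP$-completeness of
satisfiability and the usual characterization of lower bounded lattices.

We also revisit a positive result of \cite{nourine2021}. There, \MCC{} is solved in
output-quasipolynomial time for biatomic atomistic closure systems whose minimal
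generators satisfy an independence condition. We replace the three lemmas behind this
result by one injection, which does not use the condition.

Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:hardness} contains
the whole hardness proof. Section \ref{sec:biatomic} treats biatomic atomistic closure
systems, and Section \ref{sec:conclusion} ends with a question.

\section{Preliminaries}
\label{sec:preliminaries}

Throughout, $X$ is a non-empty finite set and $[n] = \{1, \dots, n\}$. We often omit the
braces around small sets.

An \emph{implicational base} $\Sigma$ over $X$ is a set of \emph{implications}
$A \to b$, with \emph{premise} $A \subseteq X$ and \emph{conclusion} $b \in X$.
Larger conclusions add no generality, as they can be split. A set $F \subseteq X$ is
\emph{closed} if it contains the conclusion of every implication whose premise it
contains. The closed sets form the \emph{closure system} $\cs$ of $\Sigma$, a lattice
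under inclusion. The least closed superset $\cl(Y)$ of a set $Y$ is computable in
polynomial time. The base is \emph{acyclic} if $X$ has a linear order in which the
conclusion of each implication comes after all the elements of its premise. The system
$\cs$ is \emph{standard} if $\emptyset$ and all the sets $\cl(x) \setminus \{x\}$ are
closed.

A closed set $M \neq X$ is \emph{meet-irreducible} if there is a least closed set $M^*$
strictly containing it. In a standard closure system, we write $x \, D \, y$ for
distinct $x, y \in X$ if some meet-irreducible $M$ satisfies
$x \in M^* \setminus M$ and $\cl(y) \setminus M = \{y\}$.
Readers may take the next statement as the definition of lower boundedness.

\begin{theorem}[{\cite[Corollary 2.39]{freese1995}, in the form used in
\cite{nourine2021}}]
\label{thm:freese}
A standard closure system is lower bounded exactly when its relation $D$ has no
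directed cycle.
\end{theorem}

Let $G_c = (X, E_c)$ be a graph, called the \emph{consistency-graph}. A subset of $X$ is
\emph{consistent} if it contains no edge of $G_c$. We write $\Sol$ for the family of
inclusion-wise maximal consistent closed sets.

\begin{itemize}
\item[] \textsc{Maximal Consistent Closed Sets Enumeration} (\MCC)
\item[] \textbf{Input:} A set $X$, a base $\Sigma$ over $X$, and a graph $G_c$ on $X$
with at least one edge.
\item[] \textbf{Output:} The family $\Sol$.
\end{itemize}

Let $N$ be the size of the input plus the number of solutions. An enumeration algorithm
is \emph{output-polynomial} if its total time is polynomial in $N$, and
\emph{output-quasipolynomial} if this time is at most $N^{\mathrm{polylog}(N)}$.

\section{Closure systems given by acyclic implicational bases}
\label{sec:hardness}

We reduce from the satisfiability problem, which is $\NP$-complete \cite{cook1971}.
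Let $\psi$ be a CNF with $m \geq 1$ clauses $C_1, \dots, C_m$, seen as subsets of the
set of literals $L = \{x_1, \bar{x}_1, \dots, x_n, \bar{x}_n\}$. Thus $\psi$ is
satisfiable if and only if some subset of $L$ meets every clause and contains no pair
$x_i \bar{x}_i$.

Put $X = L \cup \{y_0, \dots, y_m, u\}$, let $y_m u$ be the only edge of $G_c$, and let
$\Sigma$ consist of the implications
\begin{align}
x_i \, \bar{x}_i &\to y_0 && (i \in [n]), \label{eq:start} \\
y_{j-1} \, \ell &\to y_j && (j \in [m],\ \ell \in C_j), \label{eq:step} \\
y_m &\to u. \label{eq:end}
\end{align}
In words, two opposite literals start the chain $y_0, \dots, y_m$, and any literal of
$C_j$ lets it take its $j$-th step. By \eqref{eq:end}, a closed set is consistent if and
only if it omits $y_m$. Cutting the chain at its $j$-th step gives the set
\[ S_j = X \setminus (C_j \cup \{y_j, \dots, y_m\}) \qquad (j \in [m]). \]

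\begin{lemma} \label{lem:reduction}
The formula $\psi$ is unsatisfiable if and only if
$\Sol \subseteq \{S_1, \dots, S_m\}$.
\end{lemma}

\begin{proof}
Each $S_j$ is consistent, and it is closed. Indeed, an implication with conclusion
outside $S_j$ has the form $y_{k-1} \ell \to y_k$ with $k \geq j$, and $S_j$ omits
$\ell$ if $k = j$, and $y_{k-1}$ if $k > j$.

Suppose that $\psi$ is unsatisfiable, and let $F \in \Sol$. By maximality of $F$, it is
enough to show that $F$ lies in some $S_j$.
\begin{itemize}
\item If $F$ contains some $y_k$, take the largest such $k$. Then $k < m$ and
$y_{k+1} \notin F$, so $F$ is disjoint from $C_{k+1}$ by \eqref{eq:step}. Hence
$F \subseteq S_{k+1}$.
\item If $F$ contains no $y_k$, it contains no pair $x_i \bar{x}_i$ by
\eqref{eq:start}. As $\psi$ is unsatisfiable, $F$ is disjoint from some clause $C_j$.
Hence $F \subseteq S_j$.
\end{itemize}

Conversely, let $T$ be the set of true literals of a satisfying assignment. It contains
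no premise and no edge, so it is closed and consistent. A member of $\Sol$ containing
$T$ meets every clause, and is therefore none of the $S_j$.
\qed
\end{proof}

\begin{example}
For $\psi = (x_1 \lor x_2) \land \bar{x}_1$, the implications \eqref{eq:step} are
$y_0 x_1 \to y_1$, $y_0 x_2 \to y_1$ and $y_1 \bar{x}_1 \to y_2$. The solutions are
$S_1 = \bar{x}_1 \bar{x}_2 y_0 u$, $S_2 = x_1 x_2 \bar{x}_2 y_0 y_1 u$ and
$\bar{x}_1 x_2 u$. The last one encodes the satisfying assignment.
\end{example}

\begin{theorem} \label{thm:hardness}
Unless $\Po = \NP$, there is no output-polynomial algorithm for \MCC. This holds even
when $\cs$ is standard and lower bounded, $\Sigma$ is acyclic with premises of size at
most two, and $G_c$ has a single edge.
\end{theorem}

\begin{proof}
The instance above is built from $\psi$ in polynomial time. Let $s$ be its size.
Suppose that an algorithm solves all such instances within $p(N)$ steps, for an
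increasing polynomial $p$. Run it for $p(s + m)$ steps. By Lemma~\ref{lem:reduction},
$\psi$ is unsatisfiable if and only if the run has ended and has output only sets among
$S_1, \dots, S_m$. This decides satisfiability in polynomial time.

It remains to check the restrictions. The premises and the graph are as claimed.
The system is standard, since $\cl(y_m) = \{y_m, u\}$ and all other sets of size at most
one are closed. The base is acyclic: order $X$ with the literals first, followed by
$y_0 < \dots < y_m < u$.

Finally, let $x \, D \, y$ be witnessed by $M$, and put
$M' = M \cup \{z \in X \mid z > x\}$. This set is closed: if $A \to b$ is in $\Sigma$
and $A \subseteq M'$, then either $b > x$, or $A \subseteq M$ and so $b \in M$.
As $M'$ omits $x$, it does not contain $M^*$, whence $M' = M$. Since $y \notin M$ and
$y \neq x$, we get $y < x$. Thus $D$ has no cycle, and $\cs$ is lower bounded by
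Theorem~\ref{thm:freese}.
\qed
\end{proof}

This proves Theorem~1 and Corollary~1 of \cite{nourine2021}. We close the section with
a variant of the construction.

\begin{remark} \label{rem:atomistic}
Delete $u$ and the implication \eqref{eq:end}, and let $G_c$ be the star joining $y_m$
to all other elements. Every singleton is now closed, and the consistent closed sets are
$\{y_m\}$ and the closed sets omitting $y_m$. The proofs above apply once $\{y_m\}$ is
added to the list $S_1, \dots, S_m$ and the clock is set to $p(s+m+1)$.
\end{remark}

\section{Biatomic atomistic closure systems}
\label{sec:biatomic}

A standard closure system is \emph{atomistic} if all singletons are closed. Such a
system is \emph{biatomic} \cite{bennett1987} if, for all non-empty closed sets
$F_1, F_2$ and all $x \in \cl(F_1 \cup F_2)$, there are $p \in F_1$ and $q \in F_2$ with
$x \in \cl(pq)$. A \emph{minimal generator} of $x$ is an inclusion-wise minimal set $A$
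with $x \in \cl(A)$.

Theorem~4 of \cite{nourine2021} bounds the size of minimal generators in these systems,
assuming that $\cl(B \cap B') = \cl(B) \cap \cl(B')$ for any two subsets $B, B'$ of a
minimal generator. The following argument, in the style of fooling sets
\cite{kushilevitz1997}, does without this independence condition.

\begin{lemma} \label{lem:log}
In a biatomic atomistic closure system over $X$, every minimal generator has at most
$\log_2(\card{X} + 1)$ elements.
\end{lemma}

\begin{proof}
Let $A$ be a minimal generator of $x$. For each non-empty $B \subseteq A$, there is
$p_B \in \cl(B)$ such that
\[ x \in \cl(\{p_B\} \cup (A \setminus B)). \]
Indeed, take $p_A = x$, and for $B \neq A$ apply biatomicity to $\cl(B)$ and
$\cl(A \setminus B)$. If $p_B = p_{B'}$, then $p_B \in \cl(B')$, so
$x \in \cl(B' \cup (A \setminus B))$. Minimality of $A$ forces $B \subseteq B'$, and
$B = B'$ follows by symmetry. Hence $B \mapsto p_B$ is injective, and
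$2^{\card{A}} - 1 \leq \card{X}$.
\qed
\end{proof}

The bound is attained by the non-zero vectors of $\mathbb{F}_2^k$ under linear span,
where a basis is a minimal generator of its sum.

From here we proceed as in \cite{nourine2021}. A set is \emph{independent} in a
hypergraph $\Hp \subseteq 2^X$ if it contains no member of $\Hp$. The algorithm of
Fredman and Khachiyan \cite{fredman1996} lists the family $\mis(\Hp)$ of maximal
independent sets in time $h^{O(\log h)}$, where
$h = \card{X} + \card{\Hp} + \card{\mis(\Hp)}$.

\begin{theorem} \label{thm:quasi}
On biatomic atomistic closure systems, \MCC{} has an output-quasipolynomial algorithm,
with running time $N^{O(\log^3 N)}$.
\end{theorem}

\begin{proof}
Let $\Hp$ consist of the sets of size at most $2\log_2(\card{X} + 1)$ whose closure is
inconsistent. Exhaustive search finds $\Hp$ in time $N^{O(\log N)}$. If $\cl(Y)$
contains an edge $vw$, then $Y$ contains a minimal generator of $v$ and one of $w$, and
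their union belongs to $\Hp$ by Lemma~\ref{lem:log}. So the independent sets of $\Hp$
are exactly the sets with a consistent closure. The maximal ones are closed, and thus
$\mis(\Hp) = \Sol$. Since $h \leq N^{O(\log N)}$, the algorithm of Fredman and Khachiyan
lists them in time $N^{O(\log^3 N)}$.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

One chain of implications suffices to rule out output-polynomial algorithms for \MCC{}
on lower bounded closure systems, unless $\Po = \NP$. On biatomic atomistic systems, the
problem is solvable in output-quasipolynomial time with no further hypothesis.
Biatomicity is unlikely to be dispensable: the systems of Remark~\ref{rem:atomistic} are
atomistic, and by the same clock argument an output-quasipolynomial algorithm for them
would decide satisfiability in quasipolynomial time. We do not know whether the running
time in Theorem~\ref{thm:quasi} can be made output-polynomial. As Lemma~\ref{lem:log} is
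tight, this cannot come from a better bound on the size of minimal generators.

\end{document}
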